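\documentclass[10pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[Optimality of sum preconditioners]{On the optimality of sum preconditioners for black-box coupling of positive definite subproblems}
\author{Claude}
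\date{Autonomous unpublished manuscript}

\begin{abstract}
A multi-physics system is often solved by calling solvers for simpler, possibly rescaled, subproblems. We ask how many calls this takes. The system and the subproblems are symmetric positive definite combinations of the same operators, which are accessible only as black boxes. Cost is measured in the worst case over a class of operators that has finite contrast and is closed under direct sums and Galerkin restriction.

We prove a converse of the fictitious space lemma. If any algorithm, however adaptive or randomized, solves the system with $q$ calls, then a sum of subproblem inverses is a preconditioner with condition number $O(q^2)$. The implied constant is a polynomial in the numbers of fields and operators and depends on nothing else. If there are boundedly many subproblems, or if the class is defined by pairwise comparisons of the operators, conjugate gradients with such a sum therefore uses the optimal number of calls at fixed accuracy, up to a constant factor.

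As an application, consider a fixed coupling of arbitrary operators of contrast $\kappa$. Single-field solvers with arbitrary nonnegative scalings give a $\kappa$-uniform method exactly when the kernels of the coupling matrices generate a distributive lattice. Otherwise, as for the dual-porosity coupling, of order $\sqrt\kappa$ calls are necessary.
\end{abstract}

\maketitle

\section{Introduction}

A model for the systems studied here is Darcy flow in $n$ networks that exchange fluid,
\begin{equation}\label{eq:networks}
\frac{1}{K_j}\mathbf u_j-\nabla p_j=\mathbf f_j,\qquad
\nabla\cdot\mathbf u_j-\xi\sum_{i=1}^n\Xi_{ji}p_i=g_j
\quad\text{in }\Omega,\qquad j=1,\dots,n .
\end{equation}
The conductivities $K_j$ and the exchange coefficient $\xi$ may vary in space, and $\Xi$ is the Laplacian matrix of a connected graph. Discretization and elimination of the fluxes give a system of the form
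\begin{equation}\label{eq:system}
E[D]\,p=b,\qquad E[D]=\sum_{j=1}^m E_j\otimes D_j .
\end{equation}
The large matrices $D_j$ are Darcy operators and a weighted mass matrix. The small positive semidefinite matrices $E_j$ describe the coupling. For two networks with unit edge weight, the dual-porosity model,
\begin{equation}\label{eq:dual}
E[D]=\begin{bmatrix}D_1+D_3&-D_3\\-D_3&D_2+D_3\end{bmatrix}.
\end{equation}
The pressure equations of Biot's model and of multiple-network poroelasticity also have the form \eqref{eq:system}.

Suppose that solvers are available for a family $\cF$ of other systems $F[D]$ built from the same operators, for instance for every single-physics problem $\sum_jt_jD_j$ with $t_j\ge0$. B{\ae}rland, Kuchta, Mardal and Thompson \cite{BKMT} pointed out that such solvers can be hard to combine, because the scaling that suits one subproblem may conflict with the scaling that suits another. For the mixed Darcy problem they avoided the conflict with two devices. The first is a sum space, whose Riesz map $I^{-1}+(-K\Delta)^{-1}$ is a sum of inverses. The second is a right inverse that does not depend on $K$ and is bounded in two norms at once.

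For \eqref{eq:system}, the same two devices lead to a \emph{sum preconditioner}
\begin{equation}\label{eq:B}
\cB=\sum_{i=1}^L(R_i\otimes I)\,F^i[D]^{-1}(R_i^T\otimes I),\qquad F^i\in\cF,
\end{equation}
whose stability is proved with small matrices $S_i$, independent of $D$, such that $\sum_iR_iS_i=I$. Let $\gamma$ be the best bound on the condition number that can be obtained in this way.

The solvers can be combined in many other ways. One can sweep through them multiplicatively, nest iterations, change the scalings at every step as in ADI, or randomize. This raises the question: when $\gamma$ is large, can some other combination still be robust?

We show that the answer is negative for black-box methods. We require a method to work on a class of operators of finite contrast that is closed under direct sums and restriction to subspaces. Let $q(\eps)$ be the least number of solves and matrix--vector products with which any such method reaches relative energy error $\eps\le1/4$. Theorem~\ref{thm:main} states that
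\[
\gamma\le C\,q(\eps)^2,\qquad\text{and}\qquad
q(\eps)\ge C^{-1}\sqrt\gamma\,\log(1/\eps)\quad\text{if }\gamma\ge C .
\]
Here $C$ is a polynomial in $m$, $n$ and the largest number of fields in a subproblem. It does not depend on the coupling matrices, the contrast, the class, or the family $\cF$, which may be infinite. Conjugate gradients with \eqref{eq:B} needs $O(\sqrt\gamma\log(1/\eps))$ iterations. This is also its number of calls if $\cF$ has bounded cardinality, or if the class is defined by bounds $D_i\le c_{ij}D_j$.

The theorem turns a question about all algorithms into one about small matrices. We use it to determine which fixed couplings can be solved uniformly in the contrast by solvers for $k$ fields (Theorem~\ref{thm:class}). They are exactly those that a change of variables decouples, up to spectral equivalence, into blocks of at most $k$ fields.

The sufficiency of a stable splitting is the fictitious space lemma \cite{Nep,Xu}. Additive and multiplicative methods for a given splitting are compared in \cite{GO}. Within operator preconditioning \cite{MW}, parameter-free right inverses were used in \cite{MSW}, and robust norms for particular coupled problems were found in \cite{HK,HKM}, among others. In \cite{PLTMR}, multiple-network systems with constant coefficients are decoupled by diagonalizing two coupling matrices by congruence. In \cite{Bha}, a distributive lattice of kernels is used to construct common splittings for subspace correction with several penalties, and three lines in a plane appear as an obstruction. These works concern prescribed types of methods.

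Lower bounds for all algorithms are known for particular oracles. For matrix--vector products with one matrix, conjugate gradients is optimal among deterministic \cite{Nem} and randomized \cite{DEM} methods; see also \cite{Chewi}. For sums of convex functions with local solves or proximal maps, see \cite{AS,WS}. We know of no earlier bound that covers a general coupling and a general family of subproblems. The new step is Proposition~\ref{prop:dual}, which turns the absence of a good splitting into one instance that defeats all the subproblem solvers at once.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:split} treats splittings and their dual description, and Section~\ref{sec:lower} proves the main theorem. Section~\ref{sec:appl} applies it to the Darcy and Biot problems and to multiple networks. Section~\ref{sec:concl} discusses its scope.

\section{Preliminaries}\label{sec:prelim}

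All matrices are real. For a symmetric matrix $A$ we write $A(u)=u^TAu=\|u\|_A^2$, and $\le$ denotes the semidefinite order.

We work with a generalization of \eqref{eq:system} that allows cross terms. Fix $m\ge1$. An \emph{array of size $n$} is a symmetric $mn\times mn$ matrix $E=(E_{ab})_{a,b=1}^m$ with $n\times n$ blocks. Congruences and direct sums act on each block:
\[
V^TEV=(V^TE_{ab}V)_{a,b},\qquad E\oplus E'=(E_{ab}\oplus E'_{ab})_{a,b}.
\]
We put $\bar E=\sum_aE_{aa}$ and, for arrays of equal size, $\pair{E}{E'}=\tr(EE')$. For arrays $E$ and $D$ of sizes $n$ and $N$, define
\[
E[D]=\sum_{a,b=1}^mE_{ab}\otimes D_{ab}.
\]
We identify $\R^n\otimes\R^N$ with the $n\times N$ matrices, one row for each field. Then
\begin{equation}\label{eq:pair}
E[D](u)=\pair{E}{uDu^T}=\pair{u^TEu}{D}.
\end{equation}
In particular $E[D]\ge0$ when $E\ge0$ and $D\ge0$. A \emph{coupling} is an array $E\ge0$ with $\bar E$ positive definite.

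Block-diagonal arrays are called \emph{diagonal} and are written $(E_1,\dots,E_m)$. They give \eqref{eq:system}. The coupling $E_{ab}=e_ae_b^T$ gives $E[D]=D$, a general symmetric block system.

\subsection{Classes of operators}
Let $\cD$ be a set of positive semidefinite arrays, not all zero, and let $\cD_N$ be its members of size $N$. We call $\cD$ \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] $\cD$ is closed under direct sums and under $D\mapsto uDu^T$ for all rectangular $u$.
\item[(A2)] There is a $\kappa_0<\infty$ with $I_m\otimes\bar D\le\kappa_0D$ for all $D\in\cD$.
\end{itemize}
The map in (A1) is Galerkin restriction. Condition (A2) is what we mean by finite contrast. It is needed for compactness, and $\kappa_0$ does not enter the constants of Theorem~\ref{thm:main}.

By (A1), each $\cD_N$ is a convex cone. By (A2), a nonzero member has a positive definite restriction of size one, so each $\cD_N$ contains a positive definite array. For a coupling $E$, (A2) gives
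\begin{equation}\label{eq:coercive}
E[D]\ge\kappa_0^{-1}\bar E\otimes\bar D,\qquad D\in\cD .
\end{equation}

The following classes are admissible whenever they have a nonzero member.
\begin{enumerate}
\item A \emph{comparison class} consists of all diagonal $D\ge0$ with $D_i\le c_{ij}D_j$ for given finite positive $c_{ij}$. Such bounds express coefficient ranges, Poincar\'e and inverse inequalities, and inf-sup conditions when a Schur complement is one of the $D_j$.
\item More generally, one may impose (A2) and any collection of inequalities $H[D]\ge0$. Examples are trace inequalities and strengthened Cauchy--Schwarz inequalities.
\item Any given set of positive semidefinite arrays satisfying (A2), such as a set of finite element matrices, \emph{generates} a class. It consists of the restrictions of their finite direct sums.
\end{enumerate}

For arrays of equal size $n$ we write $P\preceq Q$ if $P[D]\le Q[D]$ for all $D\in\cD$. By \eqref{eq:pair} and (A1),
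\begin{equation}\label{eq:order}
P\preceq Q\iff\pair PD\le\pair QD\quad\text{for all }D\in\cD_n .
\end{equation}
This order is preserved by congruences. For a generated class, it suffices to check $P[D]\le Q[D]$ on the generators.

\subsection{Algorithms}
From now on $\cD$ is admissible, $E$ is a coupling of size $n$, and $\cF$ is a nonempty family of couplings of size at most $k$.

An \emph{instance} consists of a positive definite $D\in\cD$ of any size, a factorization $D=G^TG$, and a right-hand side $b$. An algorithm knows $\cD$, $E$, $\cF$, $b$ and the dimensions. It learns about $D$ only through \emph{calls}. In a call it chooses a vector $v$ and receives, at its choice, one of
\[
F[D]^{-1}v\quad(F\in\cF),\qquad E[D]v,\qquad Gv,\qquad G^Tv .
\]
Calls are exact. Between calls the algorithm may perform any measurable computation and use random numbers. Its vectors need not lie in the span of earlier answers.

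Let $p=E[D]^{-1}b$. We define $q(\eps)$ as the least $q$ for which some algorithm, on every instance, makes at most $q$ calls and returns $\tilde p$ with
\[
\|\tilde p-p\|_{E[D]}\le\eps\|p\|_{E[D]}\quad\text{with probability at least }1/2 .
\]
We always take $0<\eps\le1/4$. Then $q(\eps)\ge1$, since for $b\ne0$ the sets of acceptable outputs for $D$, $2D$ and $4D$ are disjoint.

\begin{remark}[Mixed formulations]\label{rem:mixed}
Suppose that $D_j=B_jA_j^{-1}B_j^T$, with $A_j^{\pm1}$, $B_j$ and $B_j^T$ available as black boxes. One possible case is $A_j=I$, with $B_j^T$ the $j$th block column of $G$. By block elimination, a saddle point subproblem with Schur complement $F[D]$ then costs $O(mk)$ calls. The same holds for blocks of $\mathbf H(\operatorname{div})$ type, since
\[
(A_1+B_1^TD_2^{-1}B_1)^{-1}=A_1^{-1}-A_1^{-1}B_1^T(D_1+D_2)^{-1}B_1A_1^{-1}.
\]
Up to this factor, our lower bounds therefore cover black-box algorithms for the mixed form.
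\end{remark}

\section{Uniform splittings and preconditioning}\label{sec:split}

A \emph{splitting with $L$ terms and constant $\gamma'$} consists of couplings $F^1,\dots,F^L\in\cF$, not necessarily distinct, and matrices $R_i\in\R^{n\times k_i}$, $S_i\in\R^{k_i\times n}$, where $k_i$ is the size of $F^i$. With $R=[R_1\ \cdots\ R_L]$, we require
\begin{equation}\label{eq:splitting}
\sum_iR_iS_i=I,\qquad R^TER\preceq\bigoplus_iF^i,\qquad
\sum_iS_i^TF^iS_i\preceq\gamma'E .
\end{equation}
The \emph{splitting constant} $\gamma=\gamma(E,\cF,\cD)$ is the infimum of $\gamma'$ over all splittings. By \eqref{eq:coercive}, any matrices satisfying the first condition can be rescaled to satisfy the other two with some $\gamma'$. Hence $1\le\gamma<\infty$.

The first result is the fictitious space lemma \cite{Nep,Xu} in this notation.

\begin{proposition}[A splitting gives a uniform preconditioner]\label{prop:fsl}
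For a splitting with constant $\gamma'$ and every positive definite $D\in\cD$, the operator \eqref{eq:B} satisfies $E[D]\le\cB^{-1}\le\gamma'E[D]$.
\end{proposition}

\begin{proof}
The form $\cB^{-1}$ is the squared norm of a sum space:
\[
\cB^{-1}(u)=\min\Big\{\sum_iF^i[D](w_i):\ \sum_iR_iw_i=u\Big\}.
\]
The second condition in \eqref{eq:splitting} gives the lower bound. The choice $w_i=S_iu$ gives the upper bound.
\end{proof}

The cost of applying $\cB$ is its number of terms, which can often be kept small.

\begin{proposition}[Splittings with few terms]\label{prop:few}
Suppose that there is a splitting with constant $\gamma'$.
\begin{itemize}
\item[(a)] If $\cF$ is finite, there is one with constant $\gamma'$ and at most $kn|\cF|$ terms.
\item[(b)] If $\cD$ is a comparison class, there is one with constant $m^4n^2\gamma'$ and at most $n^2$ terms.
\end{itemize}
\end{proposition}

\begin{proof}
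(a) Consider the terms that share one coupling $F$. For an orthogonal matrix $(o_{ij})$, replacing $R_i$ and $S_i$ by $\sum_jo_{ij}R_j$ and $\sum_jo_{ij}S_j$ preserves \eqref{eq:splitting}. The $S_i$ span a space of dimension at most $kn$, so we can make all but $kn$ of them zero. The corresponding terms may be dropped.

(b) Take the $c_{ij}$ to be the smallest constants valid on $\cD$. Then $c_{ii}=1$ and $c_{lj}\le c_{li}c_{ij}$. Hence the arrays $d^{(l)}=(c_{l1}^{-1},\dots,c_{lm}^{-1})$ of size one belong to $\cD$. For an array $P\ge0$ put
\[
P^{(l)}=P[d^{(l)}]=\sum_jc_{lj}^{-1}P_{jj}.
\]
Since $D_j\le\sum_lc_{lj}^{-1}D_l\le mD_j$, we have $P[D]\le\sum_lP^{(l)}\otimes D_l\le mP[D]$. So for $P,Q\ge0$,
\begin{equation}\label{eq:test}
P\preceq Q\ \Longrightarrow\ P^{(l)}\le Q^{(l)}\text{ for all }l\ \Longrightarrow\ P\preceq mQ .
\end{equation}

Using Frobenius norms, set
\[
\rho_i^2=\sum_l\big\|(E^{(l)})^{1/2}R_i(F^{i(l)})^{-1/2}\big\|^2,\qquad
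\sigma_i^2=\sum_l\big\|(F^{i(l)})^{1/2}S_i(E^{(l)})^{-1/2}\big\|^2 .
\]
For fixed $l$, the matrices in the first sum are the blocks of a contraction with $n$ rows. Thus $\sum_i\rho_i^2\le mn$. Similarly $\sum_i\sigma_i^2\le mn\gamma'$. Drop the terms with $\rho_i\sigma_i=0$, and put $\hat R_i=R_i/\rho_i$, $\hat S_i=S_i/\sigma_i$ and $\theta_i=\rho_i\sigma_i$. Then for all $i$ and $l$,
\begin{equation}\label{eq:nuclear}
I=\sum_i\theta_i\hat R_i\hat S_i,\quad
\sum_i\theta_i\le mn\sqrt{\gamma'},\quad
\hat R_i^TE^{(l)}\hat R_i\le F^{i(l)},\quad
\hat S_i^TF^{i(l)}\hat S_i\le E^{(l)} .
\end{equation}

If there are more than $n^2$ terms, there is a nontrivial relation $\sum_ia_i\hat R_i\hat S_i=0$ with $\sum_ia_i\ge0$. Replace $\theta$ by $\theta-ta$, with the largest $t$ that keeps the weights nonnegative. This removes a term and preserves \eqref{eq:nuclear}. So we may assume that there are at most $n^2$ terms.

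Let $\nu=\sum_i\theta_i$, and redefine $R_i=(\theta_i/(m\nu))^{1/2}\hat R_i$ and $S_i=(m\nu\theta_i)^{1/2}\hat S_i$. The Cauchy--Schwarz inequality gives $R^TE^{(l)}R\le m^{-1}\bigoplus_iF^{i(l)}$. Also $\sum_iS_i^TF^{i(l)}S_i\le m\nu^2E^{(l)}$. By \eqref{eq:test}, this is a splitting with constant $m^2\nu^2\le m^4n^2\gamma'$.
\end{proof}

We now describe what happens when no good splitting exists. Let $D'\in\cD_{N_0}$ be positive definite, with $N_0\ge n$. Write a matrix with $N_0$ columns as $[z\ \,u]$, where $u$ has $n$ columns. For a coupling $P$ define the Schur complement
\begin{equation}\label{eq:Phi}
\Phi_P(u)=\min_zP[D']\big([z\ \,u]\big).
\end{equation}
For $D''\in\cD_n$, a bound $\Phi_P\le c\,P[D'']$ is an inf-sup condition, with constant $c^{-1/2}$, for the map $[z\ \,u]\mapsto u$. The main result of this section provides such a condition that holds for every subproblem but degenerates with $\gamma$ for the coupled problem.

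\begin{proposition}[An inf-sup condition that coupling destroys]\label{prop:dual}
There are $N_0\ge n$ and positive definite arrays $D'\in\cD_{N_0}$ and $D''\in\cD_n$ such that
\[
\Phi_F\le F[D'']\quad\text{for all }F\in\cF,\qquad\qquad
\Phi_E(I_n)\ge\frac{\gamma}{3km^2n^3}\,E[D''](I_n).
\]
\end{proposition}

Stacking a basis of all maps to the subproblems, as in Step 3 below, is modelled on an argument from the representation theory of algebras; compare \cite{Bon}.

\begin{proof}
We use the closed cones $\cl\cD_N$, on which \eqref{eq:coercive} still holds. A point in the relative interior of $\cl\cD_N$ lies in $\cD_N$. It dominates a positive multiple of each member of the cone, so it is positive definite.

\emph{Step 1: the array $D''$.} By \eqref{eq:coercive}, the set $\Sigma=\{D\in\cl\cD_n:\pair ED=1\}$ is a compact convex base of $\cl\cD_n$. Its dimension $e$ satisfies $e+1\le m^2n^2$. Let $D''$ be its centroid. This is a relative interior point, and $E[D''](I_n)=\pair E{D''}=1$.

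The Minkowski--Radon theorem \cite{BF} states that $-(\Sigma-D'')\subset e(\Sigma-D'')$. Hence $(e+1)D''-D\in e\Sigma$, and so $D\le m^2n^2D''$, for every $D\in\Sigma$. By \eqref{eq:order},
\begin{equation}\label{eq:dominate}
P\preceq m^2n^2\pair P{D''}\,E\qquad\text{for every array }P\ge0\text{ of size }n .
\end{equation}

\emph{Step 2: a finite subfamily.} Normalize each $F\in\cF$ by an invertible congruence so that $\bar F=I$. The normalized couplings of each size form a bounded set. If two of them satisfy $\|F-F'\|\le1/(3\kappa_0)$ in the spectral norm, then by \eqref{eq:coercive}
\[
\pm(F-F')[D]\le(3\kappa_0)^{-1}I\otimes\bar D\le\tfrac13F'[D].
\]
A finite net therefore gives a finite set $\cF_0\subset\cF$ with the following property. For each $F\in\cF$ there are $F'\in\cF_0$ and an invertible $V$ such that
\begin{equation}\label{eq:net}
V^TF'V\preceq F\preceq2V^TF'V .
\end{equation}

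\emph{Step 3: arrays for which all subproblems are stable.} For each $F\in\cF_0$, of size $k'$ say, choose a basis of $\R^{k'\times n}$ that is orthonormal for $F[D'']$. List the basis elements for all these $F$ as $S_1,\dots,S_L$, and let $F^i$ be the coupling to which $S_i$ belongs. Stack the $S_i$ into a matrix $S\in\R^{N_0\times n}$, which has rank $n$. Let $J_i$ be the matrix that selects the $i$th group of rows, so that $J_iS=S_i$. Define
\[
\cK=\{D\in\cl\cD_{N_0}:\ F^i[D](J_i)\le1\text{ for all }i\},\qquad
\Phi^D_P(u)=\inf\{P[D](w):\ wS=u\}.
\]
The set $\cK$ is convex. It is compact, because \eqref{eq:coercive} bounds $\tr D$ on it.

Let $D\in\cK$ and $F\in\cF_0$. Expand $u=\sum_ia_iS_i$ in the basis belonging to $F$, and put $w=\sum_ia_iJ_i$. Then $wS=u$, and
\[
F[D](w)\le\Big(\sum_i|a_i|\Big)^2\le kn\sum_ia_i^2=kn\,F[D''](u).
\]
For a general $F\in\cF$, \eqref{eq:net} now gives
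\begin{equation}\label{eq:substable}
\Phi_F^D(u)\le2\Phi_{F'}^D(Vu)\le2kn\,F'[D''](Vu)\le2kn\,F[D''](u).
\end{equation}

\emph{Step 4: the worst member of $\cK$.} The function $E[D](R)$ is convex in $R$ and linear in $D$, and $\cK$ is compact. By the minimax theorem \cite{Sion},
\[
\tau:=\max_{D\in\cK}\Phi_E^D(I_n)=\max_{D\in\cK}\inf_{RS=I}E[D](R)
=\inf_{RS=I}\max_{D\in\cK}\pair{R^TER}{D}.
\]
We claim that $\gamma\le m^2n^2\tau$. Let $\tau'>\tau$, and choose $R=[R_1\ \cdots\ R_L]$ with $RS=I$ for which the last maximum is some $\tau_R<\tau'$. The constraints defining $\cK$ are strict at $D=0$. So there are Lagrange multipliers $c_i\ge0$ \cite[Theorem 28.2]{Roc} with
\[
\pair{R^TER}{D}-\sum_ic_i\big(F^i[D](J_i)-1\big)\le\tau_R\qquad\text{for all }D\in\cl\cD_{N_0}.
\]
Taking $D=0$ gives $\sum_ic_i\le\tau_R$. Replacing $D$ by $tD$, letting $t\to\infty$ and using \eqref{eq:order} gives
\[
R^TER\preceq\sum_ic_iJ_i^TF^iJ_i=\bigoplus_ic_iF^i .
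\]
Increase the $c_i$ slightly, so that they are positive and $\sum_ic_i\le\tau'$. Since $\pair{S_i^TF^iS_i}{D''}=F^i[D''](S_i)=1$, \eqref{eq:dominate} yields
\[
\sum_ic_iS_i^TF^iS_i\preceq m^2n^2\tau'E .
\]
Thus $c_i^{-1/2}R_i$ and $c_i^{1/2}S_i$ form a splitting with constant $m^2n^2\tau'$. This proves the claim.

\emph{Step 5: the array $D'$.} Let $D^*\in\cK$ attain $\tau$, and let $D^\circ\in\cK$ be a relative interior point of $\cl\cD_{N_0}$. Put
\[
\hat D=(3kn)^{-1}\big(D^*+\tfrac12D^\circ\big).
\]
This is a relative interior point, and it lies in $(2kn)^{-1}\cK$. By \eqref{eq:substable}, $\Phi_F^{\hat D}\le F[D'']$ for all $F\in\cF$. Moreover,
\[
\Phi_E^{\hat D}(I_n)\ge\frac{\tau}{3kn}\ge\frac{\gamma}{3km^2n^3}.
\]
Finally, choose an invertible $W$ with $WS=[0\ \,I_n]^T$ and put $D'=W\hat DW^T$. The solutions of $wS=u$ are the matrices $w=[z\ \,u]W$. Hence $\Phi_P^{\hat D}$ equals the form $\Phi_P$ in \eqref{eq:Phi}.
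\end{proof}

\section{Lower bounds and optimality}\label{sec:lower}

We can now state the main result.

\begin{theorem}[The cost of combining subproblem solvers]\label{thm:main}
Let $\cD$ be admissible, let $E$ be a coupling of size $n$, and let $\cF$ be a nonempty family of couplings of size at most $k$. Let $\gamma=\gamma(E,\cF,\cD)$ and $0<\eps\le1/4$.
\begin{itemize}
\item[(a)] We have $\gamma\le410\,m^2k^3n^5\,q(\eps)^2$. If $\gamma\ge21km^2n^3$, then
\begin{equation}\label{eq:lower}
q(\eps)\ge\frac{\sqrt\gamma\,\log(1/\eps)}{28\,m\,k^{3/2}n^{5/2}} .
\end{equation}
\item[(b)] Conjugate gradients with a sum preconditioner achieves, with an absolute constant $C$,
\[
q(\eps)\le C\sqrt\gamma\,\log(1/\eps)\cdot
\begin{cases}
kn|\cF|&\text{if $\cF$ is finite},\\
m^2n^3&\text{if $\cD$ is a comparison class}.
\end{cases}
\]
\end{itemize}
\end{theorem}

To prove (a), we hide an unknown symmetric contraction $X$ in the arrays of Proposition~\ref{prop:dual}. Every subproblem solver becomes a rational function of $X$ with poles far from $[-1,1]$, whereas the coupled inverse has a pole close to this interval. The next two propositions show that distant poles are of little help. The first is an estimate of Bernstein--Walsh type.

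Let $\mathcal Q_d$ be the set of products $\prod_{l=1}^d(1+\mu_lx^2)$ with $0\le\mu_l\le1$. Let $\mathcal R_d$ be the set of functions $P/Q$ with $Q\in\mathcal Q_d$ and $P$ a polynomial of degree at most $2d$.

\begin{proposition}[Approximation with distant poles]\label{prop:rational}
Let $\mu\ge7$ and $d\ge0$. There is a finitely supported probability measure $\omega$ on $[-1,1]$ such that
\[
\|1-(1+\mu x^2)r\|_{L^2(\omega)}\ge\tfrac34e^{-4(d+1)/\sqrt\mu}\qquad\text{for all }r\in\mathcal R_d .
\]
\end{proposition}

\begin{proof}
Write the even part of $1-(1+\mu x^2)r(x)$ as $g(x^2)$. Then $g(\lambda)$ is rational and $g(-1/\mu)=1$. Put $\mu_0=0$. The poles of $g$, counted with multiplicity, are among the points $-1/\mu_l$, $0\le l\le d$, where $-1/0=\infty$.

The map $\zeta=(\lambda/(\lambda-1))^{1/2}$ takes the Riemann sphere minus $[0,1]$ conformally onto the right half-plane. It sends $-1/\mu_l$ to $\zeta_l=(1+\mu_l)^{-1/2}\ge2^{-1/2}$, and $-1/\mu$ to $\zeta_*=(1+\mu)^{-1/2}$. The function
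\[
h(\zeta)=g(\lambda(\zeta))\prod_{l=0}^d\frac{\zeta-\zeta_l}{\zeta+\zeta_l}
\]
is bounded and holomorphic in the half-plane, and $|h|=|g|$ on the imaginary axis. Let $\omega_0$ be the image on $[0,1]$ of the Poisson measure at $\zeta_*$. It does not depend on $r$. With $y_l=\zeta_*/\zeta_l\le\min(1/2,\sqrt{2/\mu})$, Poisson's formula gives
\[
\|g\|_{L^2(\omega_0)}\ge|h(\zeta_*)|=\prod_{l=0}^d\frac{1-y_l}{1+y_l}\ge e^{-4(d+1)/\sqrt\mu}.
\]
Here we used $\log\frac{1+y}{1-y}\le2y\log3$ on $[0,1/2]$.

Let $\omega_1$ be the even measure on $[-1,1]$ whose image under $x\mapsto x^2$ is $\omega_0$. Taking the even part does not increase the $L^2(\omega_1)$ norm. So the assertion holds for $\omega_1$, without the factor $3/4$.

The functions $1-(1+\mu x^2)r$ have numerators of degree at most $2d+2$ and denominators in the compact set $\mathcal Q_d$, with values in $[1,2^d]$. After normalization in $L^2(\omega_1)$ they are therefore uniformly bounded and equicontinuous. A sufficiently fine finitely supported approximation $\omega$ of $\omega_1$ retains $3/4$ of the norm of each of them.
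\end{proof}

The second proposition passes from rational functions to arbitrary algorithms. It uses the familiar device of a random rotation; compare \cite{WS,Chewi,DEM}.

\begin{proposition}[A lower bound for rational calls]\label{prop:oracle}
Fix $\mu\ge7$ and integers $s,t,q\ge1$. An algorithm is given a vector $f$ and makes at most $q$ calls to an unknown symmetric matrix $X$ with $\|X\|\le1$. Each call applies a matrix of rational functions of $X$ to at most $t$ vectors. The entries of this matrix have a common denominator in $\mathcal Q_s$ and numerators of degree at most $2s$.

Put $A=I+\mu X^2$. Suppose that for all $X$ and $f$, in every dimension, the output $y$ satisfies $\|y-A^{-1}f\|_A\le\eps\|A^{-1}f\|_A$ with probability at least $1/2$. Then
\[
\eps\ge\tfrac12e^{-4(sq+1)/\sqrt\mu}.
\]
\end{proposition}

\begin{proof}
Take $\omega$ from Proposition~\ref{prop:rational} with $d=sq$. Let $x_1,\dots,x_J$ be its atoms and $\omega_j$ their weights. Put $T=tq+1$ and take $M>8JT$. On $\R^J\otimes\R^M$ define
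\[
X_0=\diag(x_j)\otimes I_M,\qquad A_0=I+\mu X_0^2,\qquad
f_0=\Big(\sqrt{\omega_j(1+\mu x_j^2)}\Big)_j\otimes e_1 .
\]
Then $\|A_0^{-1}f_0\|_{A_0}=1$, and for $r\in\mathcal R_d$,
\begin{equation}\label{eq:err}
\|A_0^{-1}f_0-r(X_0)f_0\|_{A_0}=\|1-(1+\mu x^2)r\|_{L^2(\omega)}.
\end{equation}
Run the algorithm on $X=OX_0O^T$ and $f=Of_0$, where $O$ is a Haar distributed orthogonal matrix.

We sample $O$ only as it is needed. First we evaluate $Of_0$. For each call we evaluate $O^T$ on the input vectors, apply the rational functions of $X_0$, and evaluate $O$ on the results. At the end we evaluate $O^Ty$.

At any moment, let $\cV$ be the span of the vectors to which $O$ has been applied and of those returned by $O^T$. Given the past, $O$ is known on $\cV$, and it is a uniformly distributed isometry from $\cV^\perp$ onto $(O\cV)^\perp$. Thus a new value $O^Tv$ is a known element of $\cV$ plus a known multiple of a uniformly distributed unit vector in $\cV^\perp$. We generate this unit vector by projecting a fresh standard Gaussian vector $g$ onto $\cV^\perp$ and normalizing. Then $O^Tv\in\cV+\R g$.

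The whole run uses at most $T$ independent Gaussian vectors $g_1,\dots,g_T$, which we draw in advance. Each consists of $J$ blocks in $\R^M$. Let $Y\subset\R^M$ be the span of all these blocks. The space $\R^J\otimes Y$ contains every $g_i$ and is invariant under $X_0$. Let $Q_i$ be the product of the denominators of the first $i$ calls. By induction, after $i$ calls,
\[
\cV\subset\big\{P(X_0)Q_i(X_0)^{-1}f_0:\ \deg P\le2si\big\}+\R^J\otimes Y .
\]
Consequently $O^Ty\in r(X_0)f_0+\R^J\otimes Y$ for some $r\in\mathcal R_d$, which may depend on the run.

Let $\Pi$ be the orthogonal projection of $\R^M$ onto $Y^\perp$. By rotation invariance, $1-|\Pi e_1|^2$ has expectation $JT/M<1/8$. So $|\Pi e_1|^2\ge3/4$ with probability greater than $1/2$. The projection $I\otimes\Pi$ is $A_0$-orthogonal and annihilates $\R^J\otimes Y$. On this event, \eqref{eq:err} and Proposition~\ref{prop:rational} give
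\[
\|y-A^{-1}f\|_A\ge|\Pi e_1|\,\|1-(1+\mu x^2)r\|_{L^2(\omega)}
\ge\tfrac{3\sqrt3}{8}e^{-4(sq+1)/\sqrt\mu}.
\]
The event of success has probability at least $1/2$, so the two events intersect. Since $3\sqrt3/8>1/2$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Assume first that $\gamma\ge21km^2n^3$. Take $D'$ and $D''$ from Proposition~\ref{prop:dual}. Let $\mu$ be the largest eigenvalue of $\Phi_E$ relative to $E[D'']$. Then
\[
\mu\ge\gamma/(3km^2n^3)\ge7 .
\]

\emph{The instances.} For real $x$ put $V_x=\diag(I_{N_0-n},xI_n)$ and
\[
D(x)=V_xD'V_x+(0\oplus D'').
\]
This array belongs to $\cD$ by (A1). It is positive definite for every $x$, including $x=0$. We have $D(x)=G(x)^TG(x)$, where $G(x)$ is obtained by stacking $(D')^{1/2}(I_m\otimes V_x)$ and $(0\oplus D'')^{1/2}$. The entries of $G(x)$ are affine in $x$.

For a symmetric matrix $X$, define $D(X)$ and $G(X)$ by substituting $X$ for $x$ in every entry. The array $D(X)$ is orthogonally congruent to the direct sum of the $D(x)$ over the eigenvalues $x$ of $X$. Hence it is a positive definite member of $\cD$.

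\emph{The calls.} For any coupling $P$, in the variables $[z\ \,u]$,
\[
P[D(x)]=\begin{bmatrix}H_{11}&xH_{12}\\xH_{21}&x^2H_{22}+P[D'']\end{bmatrix},
\qquad H=P[D'].
\]
The Schur complement with respect to the first block is $\Psi_P(x)=P[D'']+x^2\Phi_P$. Thus
\begin{equation}\label{eq:inverse}
P[D(x)]^{-1}=\begin{bmatrix}H_{11}^{-1}&0\\0&0\end{bmatrix}
+\begin{bmatrix}-xH_{11}^{-1}H_{12}\\I\end{bmatrix}\Psi_P(x)^{-1}
\begin{bmatrix}-xH_{11}^{-1}H_{12}\\I\end{bmatrix}^T .
\end{equation}
Let $F\in\cF$. Since $0\le\Phi_F\le F[D'']$, diagonalizing these two forms together gives
\[
\Psi_F(x)^{-1}=\sum_l\frac{v_lv_l^T}{1+\mu_lx^2},\qquad 0\le\mu_l\le1,
\]
with at most $s=kn$ terms. By \eqref{eq:inverse}, the entries of $F[D(x)]^{-1}$ have a common denominator in $\mathcal Q_s$ and numerators of degree at most $2s$. The entries of $E[D(x)]$ and $G(x)$ are polynomials of degree at most two. So every call to $D(X)$ is a call in the sense of Proposition~\ref{prop:oracle}, with $t$ independent of $X$.

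\emph{The right-hand side.} Choose $v$ with $\Phi_Ev=\mu E[D'']v$ and $E[D''](v)=1$. Let $\ell$ be the vector with $z$-component zero and $u$-component $E[D'']v$. By \eqref{eq:inverse},
\[
\ell^TE[D(x)]^{-1}\ell=(1+\mu x^2)^{-1}.
\]
By the Cauchy--Schwarz inequality, $(1+\mu x^2)(\ell^Tw)^2\le E[D(x)](w)$ for all $w$.

Given $X$ and $f$, run an algorithm with $q=q(\eps)$ calls on $D(X)$ and $b=\ell\otimes f$. From its output $\tilde p$, form $y=(\ell^T\otimes I)\tilde p$. Applying the last two relations in an eigenbasis of $X$ gives, with $A=I+\mu X^2$,
\[
\|A^{-1}f\|_A=\|p\|_{E[D(X)]},\qquad
\|y-A^{-1}f\|_A\le\|\tilde p-p\|_{E[D(X)]}.
\]
Proposition~\ref{prop:oracle} therefore applies. Since $q\ge1$ and $\eps\le1/4$,
\[
2knq\ge knq+1\ge\frac{\sqrt\mu}{4}\log\frac1{2\eps}\ge\frac{\sqrt\mu}{8}\log\frac1\eps .
\]
This gives \eqref{eq:lower}, because $16\sqrt3<28$. The first assertion of (a) follows, since $(28/\log4)^2<410$. If $\gamma<21km^2n^3$, that assertion follows from $q(\eps)\ge1$.

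(b) Apply Proposition~\ref{prop:few} to a splitting with constant $2\gamma$. Suppose that the resulting splitting has $L$ terms and constant $\gamma'$. By Proposition~\ref{prop:fsl}, preconditioned conjugate gradients reaches accuracy $\eps$ within $\lceil\frac12\sqrt{\gamma'}\log(2/\eps)\rceil$ iterations. Each iteration makes $L+1$ calls.
\end{proof}

The following is immediate from Theorem~\ref{thm:main}(a) and Propositions~\ref{prop:fsl} and~\ref{prop:few}.

\begin{corollary}[A robust algorithm yields a robust sum preconditioner]
Let $\cD$, $E$ and $\cF$ depend in any way on a set of parameters, with $\cD$ admissible and $m,n,k$ fixed. If $q(1/4)$ is bounded uniformly in the parameters, then there are preconditioners \eqref{eq:B} with uniformly bounded condition numbers. For comparison classes, at most $n^2$ terms are needed.
\end{corollary}

\begin{remark}
The lower bound allows exact solves. In \eqref{eq:B}, each inverse may be replaced by a spectrally equivalent operator, such as a multigrid cycle. So in the cases of Theorem~\ref{thm:main}(b), and at fixed accuracy, exact subproblem solvers save at most a constant factor over uniform subproblem preconditioners.
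\end{remark}

\section{Applications}\label{sec:appl}

All classes in the three subsections below are comparison classes, so Theorem~\ref{thm:main} gives matching bounds. Each statement refers to the worst case over the class named.

\subsection{The Darcy problem without rescaling}
Let $\sM$ be the pressure mass matrix and $\sL=BA^{-1}B^T$ the mixed Laplacian. Consider the class $\sM\le\sL\le\Lambda\sM$, where $\Lambda$ plays the role of $h^{-2}$. For constant $K\in(0,1]$, the pressure operator is $K\sL$. By Remark~\ref{rem:mixed}, the unscaled block $K^{-1}I-\nabla\nabla\cdot$ of \cite{BKMT} corresponds to the subproblem $\sM+K\sL$.

Suppose that this subproblem and $\sM$ are the only ones available. On the instance $(\sM,\sL)=(1,\lambda)$ of size one, a sum preconditioner has the form $\cB(\lambda)=a/(1+K\lambda)+c$ with $a,c\ge0$. Comparing $\lambda\cB(\lambda)$ at $\lambda=1$ and $\lambda=\Lambda$ gives
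\[
\gamma\ge\frac{\Lambda(1+K)}{1+K\Lambda},
\]
and the single term $\sM+K\sL$ attains this value. Hence $q(1/4)\asymp\min(K^{-1/2},\Lambda^{1/2})$.

The rescaled block $K^{-1}(I-\nabla\nabla\cdot)$ corresponds to $\sM+\sL$ and gives $\gamma\le2$. The preconditioner of \cite{BKMT} instead adds a solver for $\sL$. Our bound shows that no black-box method can be uniform without some such addition.

\subsection{A coupled problem of Biot type}
Eliminating the displacement and the flux from the simplified Biot system of \cite{BKMT} leaves the operator $\sS+\sL$. Here $\sS$ is the elastic Schur complement, and $\sL$ now includes the conductivity. Consider the class
\[
\beta^2\sM\le\sS\le\sM,\qquad\Lambda^{-1}\sM\le\sL\le\Lambda\sM,\qquad\Lambda\ge\beta^{-2}\ge1,
\]
where $\beta$ is the Stokes inf-sup constant. Allow all the subproblems $s\sS+t\sM$ and $s\sL+t\sM$ with $s,t\ge0$ not both zero. These represent elasticity with any positive Lam\'e parameters and Darcy flow with any storage coefficient.

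On instances of size one with $\sM=1$, a sum preconditioner is $\varphi(\sS)+\psi(\sL)$ with $\varphi,\psi\ge0$. Proposition~\ref{prop:fsl} at $(\sS,\sL)=(\beta^2,1)$ and $(1,\beta^2)$ gives $\varphi(\beta^2)\le1$ and $\psi(\beta^2)\le1$. At $(\beta^2,\beta^2)$ it then gives $\gamma\ge1/(4\beta^2)$. The single term $\sL+\sM$, which is the fixed-stress approximation \cite{MiW}, gives $\gamma\le\beta^{-2}$.

Thus $q(1/4)\asymp1/\beta$. Fixed-stress preconditioning is optimal up to an absolute factor, even against methods that adapt their stabilization parameters at every step. This special case is close to the bounds of \cite{AS,WS}.

\subsection{Multiple networks}
For $\kappa\ge1$, let $\cD^\kappa$ be the comparison class defined by $D_i\le\kappa D_j$ for all $i,j$. Let $\cF_k$ be the family of \emph{all} couplings of size at most $k$. Thus $\cF_1$ provides a solver for every nonzero combination $\sum_jt_jD_j$ with $t_j\ge0$.

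Fix a diagonal coupling $E=(E_1,\dots,E_m)$ of size $n$, and put $Z_j=\ker E_j$. Call a decomposition $\R^n=\bigoplus_iU_i$ \emph{compatible} if $Z_j=\bigoplus_i(Z_j\cap U_i)$ for every $j$. A compatible decomposition into lines exists if and only if the $Z_j$ generate a distributive lattice under sum and intersection \cite[Chapter 1, Proposition 7.1]{PP}. Let $\cE$ be the algebra of matrices that leave every $Z_j$ invariant.

\begin{theorem}[Classification of couplings]\label{thm:class}
Let $\gamma=\gamma(E,\cF_k,\cD^\kappa)$. Then $\gamma\le m\kappa$. Moreover, the following hold with positive constants $c,C$ that depend only on $E$.
\begin{itemize}
\item[(a)] If there is a compatible decomposition with all $\dim U_i\le k$, then $\gamma\le C$. Hence $q(\eps)\le C\log(1/\eps)$ for all $\kappa$.
\item[(b)] Otherwise $\gamma\ge c\kappa^{1/n}$. Hence $q(\eps)\ge c\kappa^{1/(2n)}\log(1/\eps)$ for $\kappa\ge C$.
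\item[(c)] In case (b), suppose that $k=1$ or that $\cE=\R I$. Then $\gamma\ge c\kappa$. Hence $q(\eps)\asymp\sqrt\kappa\log(1/\eps)$ for $\kappa\ge C$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} it suffices to estimate $\gamma$. We have $E[D]\le\bar E\otimes\bar D\le m\kappa E[D]$. So the columns $R_i$ of $\bar E^{-1/2}$ and the rows $S_i$ of $\bar E^{1/2}$, with $F^i=(1,\dots,1)$, form a splitting with constant $m\kappa$.

(a) Let the columns of $R_i$ be a basis of $U_i$, and put $F^i=R_i^TER_i$. For each $j$, the semidefinite matrices $R^TE_jR$ and $\bigoplus_iF_j^i$ have the same kernel. They are therefore spectrally equivalent. After rescaling, $R$ and the row blocks of $R^{-1}$ form a splitting whose constant depends only on $E$.

(b) Take a compatible decomposition with the largest possible number of nonzero summands. One summand $U$ has $\dim U>k$. Let $\Pi\in\cE$ be the projection onto $U$ along the other summands.

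For $T_0\in\cE$, the map $\Pi T_0|_U$ preserves each $Z_j\cap U$. So do its real spectral projections, which are polynomials in it. By maximality, these projections are trivial. Consequently,
\begin{equation}\label{eq:fitting}
\text{all eigenvalues of $\Pi T_0|_U$ have the same modulus, for each }T_0\in\cE .
\end{equation}

For the present class, $E^{(l)}=E_l+\kappa^{-1}\sum_{j\ne l}E_j$. Let $\eta$ be the supremum of $|\tr(\Pi T)|$ over all $T$ of rank at most $k$ that satisfy $T^TE^{(l)}T\le E^{(l)}$ for every $l$. The products $\hat R_i\hat S_i$ in \eqref{eq:nuclear} are such matrices. Multiplying the identity in \eqref{eq:nuclear} by $\Pi$ and taking traces gives
\begin{equation}\label{eq:eta}
1\le\tr\Pi\le mn\sqrt\gamma\,\eta .
\end{equation}

Let $T$ be as in the definition of $\eta$. Summing over $l$ gives $T^T\bar ET\le\bar E$, so $\|T\|\le C$. Also
\begin{equation}\label{eq:almost}
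|E_l^{1/2}Tz|\le C\kappa^{-1/2}|z|\qquad\text{for }z\in Z_l .
\end{equation}
The linear map $T\mapsto(E_l^{1/2}T|_{Z_l})_l$ has kernel $\cE$. Hence $\|T-T_0\|\le C\kappa^{-1/2}$ for some $T_0\in\cE$.

Since $\dim U>k$, the map $\Pi T|_U$ is singular. Thus $|\det(\Pi T_0|_U)|\le C\kappa^{-1/2}$. By \eqref{eq:fitting}, each eigenvalue of $\Pi T_0|_U$ has modulus at most $C\kappa^{-1/(2n)}$. It follows that $\eta\le C\kappa^{-1/(2n)}$, and \eqref{eq:eta} gives (b).

(c) By \eqref{eq:eta}, we must show that $\eta\le C\kappa^{-1/2}$. If $\cE=\R I$, then $T_0=\lambda I$. Evaluating $T-T_0$ on a unit vector in $\ker T$ gives $|\lambda|\le C\kappa^{-1/2}$, which suffices.

Now let $k=1$, and write $T=rs^T$ with $|r|=1$. Put $a_j=\dist(r,Z_j)$ and $b_j=\dist(s,Z_j^\perp)$. By \eqref{eq:almost}, $a_jb_j\le C\kappa^{-1/2}$. Renumber so that $a_1\le\dots\le a_m$. Let $r_l$ be the orthogonal projection of $r$ onto $Z_1\cap\dots\cap Z_l$. Then $r_0=r$, and $r_m=0$ because $\bar E$ is positive definite. Let $s_l$ be the orthogonal projection of $s$ onto $Z_l^\perp\cap\dots\cap Z_m^\perp$.

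The distance to an intersection of fixed subspaces is at most a constant times the largest distance to one of them. Hence
\[
|r_{l-1}-r_l|\le|r-r_l|\le Ca_l,\qquad|s-s_l|\le C\max_{j\ge l}b_j .
\]
The ordering gives $a_l\max_{j\ge l}b_j\le\max_ja_jb_j$. Therefore
\[
T=\sum_{l=1}^m(r_{l-1}-r_l)s_l^T+O(\kappa^{-1/2}).
\]
The $l$th summand has its range in $Z_j$ for $j<l$, and it annihilates $Z_j$ for $j\ge l$. So it belongs to $\cE$. Its compression to $U$ is singular, because $\dim U\ge2$, and so has trace zero by \eqref{eq:fitting}. Thus $|\tr(\Pi T)|\le C\kappa^{-1/2}$.
\end{proof}

Two subspaces always generate a distributive lattice. So for $m=2$ we are in case (a) with $k=1$, in agreement with the diagonalization in \cite{PLTMR}. The situation changes when each network has its own operator.

\begin{corollary}[Solvers for fewer networks do not help]\label{cor:networks}
Let $n\ge2$, and let $E=(e_1e_1^T,\dots,e_ne_n^T,\Xi)$ be the coupling of \eqref{eq:networks}. Let $1\le k<n$. For the class $\cD^\kappa$, the family $\cF_k$ and all sufficiently large $\kappa$,
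\[
q(\eps)\asymp\sqrt\kappa\,\log(1/\eps),
\]
with constants that depend only on $\Xi$. In particular this holds for the dual-porosity system \eqref{eq:dual} with single-field solvers.
\end{corollary}

\begin{proof}
The kernels are the $n$ coordinate hyperplanes and the line spanned by $(1,\dots,1)^T$. A matrix that preserves the hyperplanes is diagonal. If it also preserves the line, it is a multiple of $I$. Thus $\cE=\R I$. The projections of a compatible decomposition lie in $\cE$, so only the trivial decomposition exists. Theorem~\ref{thm:class}(c) applies.
\end{proof}

So exact solvers for all systems with $n-1$ fields improve only by a constant factor on the block-diagonal preconditioner $I\otimes\bar D^{-1}$.

\begin{remark}
The derivation of \eqref{eq:nuclear} uses only that the arrays $d^{(l)}$ belong to the class. The lower bound in Corollary~\ref{cor:networks} therefore holds already for the class they generate. Its positive definite members are conforming Galerkin matrices of the primal form of \eqref{eq:networks}, with coefficients in $\{\kappa^{-1},1\}$.

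To see this, take disjointly supported translates of a bump function $\phi$ with $\|\phi\|_{L^2}=\|\nabla\phi\|_{L^2}=1$, in a sufficiently large domain. On each support let $(K_1,\dots,K_n,\xi)$ equal one of the $d^{(l)}$, and use a subspace of the span of the translates as trial space. These trial spaces are not standard finite element spaces.
\end{remark}

\section{Conclusion}\label{sec:concl}

For positive definite problems on an admissible class, we have shown that a sum of subproblem inverses is a robust preconditioner whenever any black-box combination of the subproblem solvers is robust. Its stability can then always be proved with a right inverse that does not depend on the operators. For comparison classes, and for boundedly many subproblems, the number of calls at fixed accuracy is of the order $\sqrt\gamma$.

A method can escape the lower bound only by leaving the model. It may read matrix entries, as monolithic multigrid does. It may use properties that Galerkin restriction destroys, such as sparsity or commutativity. It may also use indefinite or nonsymmetric subproblems, which we have not treated. We have not optimized the powers of $m$, $n$ and $k$. For an infinite family on a general admissible class, our lower bound matches the number of conjugate gradient iterations, but we have no bound on the number of terms in the preconditioner.

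\end{document}
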